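# Cost-optimal and welfare-optimal rewards for full cooperation on large lattices under deterministic imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations suggest that the cheapest reward for promoting cooperation on a lattice is not the reward that maximises social welfare. We ask how large this gap is and whether it survives in large populations. We study the weak Prisoner's Dilemma with temptation $1<b\le2$ on the $L\times L$ torus, with a uniformly random start, synchronous imitation of the best neighbour, and ties resolved in favour of cooperation. An institution rewards either all cooperators until defection is extinct (POP), or only cooperators next to a defector (NEB). It chooses among the rewards that remove every finite group of defectors from the infinite lattice. We prove that these are $r\ge4b-3$ for POP and $r\ge4b-2$ for NEB.

With probability tending to one as $L\to\infty$, the following holds. If rewards are zero-sum transfers, the least welfare-maximising reward is $4b$. It exceeds every cost-minimising reward by $b$ or $2$ under POP, and by $1$, $b$ or $2$ under NEB. If a fixed fraction of each transfer is lost, cost minimisation is asymptotically welfare-optimal under POP. The least welfare loss per agent then has order $\sqrt{\log L}$ under POP, while it stays bounded under NEB.

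## 1 Introduction

An institution that pays agents to cooperate can judge its policy by what it spends, or by the social welfare that results: the population's payoff less the institution's expenditure. Nguyen et al. (2025) [1] argued that these criteria select different rewards. For structured populations, their evidence comes from simulations of the global (POP) and local (NEB) interference schemes of Han et al. (2018) [2], on a $100\times100$ lattice over 50 generations.

Such simulations cannot tell whether the gap depends on the population size, the horizon or the chosen temptation. We treat the deterministic version of this lattice model analytically, with full cooperation as the institution's target. We ask:

- **RQ1:** Which rewards eliminate defection, and how long do they take from a random start?
- **RQ2:** Among these rewards, how far is the cheapest from the one with the highest welfare?

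Call a reward *effective* if it removes every finite group of defectors from an otherwise cooperative infinite lattice. Our results hold for $1<b\le2$, with ties resolved in favour of cooperation. Statements about time, cost and welfare concern effective rewards and a uniformly random start, and hold with probability tending to one as $L\to\infty$.

- **Thresholds and time.** The least effective reward is $r_0=4b-3$ for POP and $r_0=4b-2$ for NEB. Full cooperation takes order $\log L$ generations for $r_0\le r<r_0+1$, and order $\sqrt{\log L}$ for larger rewards (Theorems 1–3).
- **Cost.** Every cost-minimising reward is $4b-2$ or $3b$ under POP, and is at most $4b-1$ under NEB. Under POP, the least effective reward overspends by a factor of order $\sqrt{\log L}$ (Theorem 4).
- **Welfare.** With zero-sum transfers, welfare is maximised exactly by the rewards $r\ge4b$, so the gap persists. With a fixed transfer loss, the cheapest POP reward is asymptotically best for welfare under POP, but its welfare loss exceeds that of the best NEB reward by an unbounded factor (Theorem 5).

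For example, take zero-sum transfers and $b=1.8$, the temptation used in [1]. POP is effective from $4.2$, is cheapest at $5.2$ or $5.4$, and maximises welfare from $7.2$.

## 2 Literature review

In well-mixed populations, Duong and Han (2021) [3] analysed the cost of institutional incentives, and Nguyen et al. [1, 4] extended that analysis to social welfare. These works rely on an explicitly solvable birth–death chain. The lattice results on welfare in [1], and in the later study of peer incentives [5], come from simulation.

The lattice game goes back to Nowak and May (1992) [6]. Jiménez et al. [7] added a shared reward and analysed invasions by a single agent. The closest work to ours besides [1] is Han et al. (2018) [2], which introduced POP and NEB and found local interference to be cheaper in simulations. As we recall it, the values $4b-3$ and $4b-2$ already appear there, from the inspection of small defector patterns. We therefore claim no novelty for the necessity half of Theorem 1. We know of no earlier proof that these rewards suffice, or of the asymptotics for time, cost and welfare.

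Several of our methods come from the theory of cellular automata. Effectiveness is Toom's eroder property [8]. The droplet and block arguments in Section 4.1 adapt those of van Enter [9] and Schonmann [10] for bootstrap percolation. Bootstrap percolation has been applied to other lattice games by Evilsizor and Lanchier [11] and by Foxall and Lanchier [12]. The principle that rare local obstacles determine the completion time appears in [13, 14].

Imitation is not monotone, however: adding cooperators can strengthen a defector. This creates exponentially many obstacles of a given area. Section 4.3 classifies them and bounds their number, which is what locates the cheapest POP reward.

## 3 Models and Methods

### 3.1 Problem setup

#### Prisoner's Dilemma on the square lattice

There are $Z=L^2$ agents on the $L\times L$ torus, each with four neighbours. Let $C_t$ be the set of cooperators in generation $t$. Each agent belongs to $C_0$ independently with probability $1/2$.

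Write $N[x]$ for $x$ together with its neighbours, and $N[A]=\bigcup_{x\in A}N[x]$. An agent with $k$ cooperating neighbours earns $k$ if it cooperates and $bk$ if it defects, where $1<b\le2$.

The institution spends $\theta$ on each rewarded cooperator, whose score rises by the *reward* $r=a\theta$. We take the efficiency $a$ in $(0,1]$, since welfare is unbounded in $\theta$ when $a>1$.

All agents update simultaneously: $x\in C_{t+1}$ if and only if a cooperator attains the highest score in $N[x]$. This tie convention ensures that the optima below are attained. Let $\tau$ be the first generation in which everyone cooperates. That state is absorbing.

#### Interference schemes

- **POP** rewards every cooperator as long as a defector remains. This is the setting $p_C=Z$ of [1]. When analysing the dynamics, we may treat cooperators as always rewarded.
- **NEB** rewards every cooperator with at most three cooperating neighbours. This is our reading of the setting $n_C=3$.

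We also run both rules on $\mathbb Z^2$. A reward is **effective** if, on $\mathbb Z^2$, every state with finitely many defectors reaches full cooperation in finite time.

#### Cost and social welfare

Let $M_t$ be the number of agents rewarded in generation $t$. Each of the $2Z$ edges yields a total game payoff of $2$, $b$ or $0$, according to whether it has two, one or no cooperating ends. Social welfare in generation $t$ is therefore

$$SW_t=4Z-\Lambda_t-(1-a)\theta M_t,\qquad \Lambda_t=(2-b)\,\#\{CD\text{ edges}\}+2\,\#\{DD\text{ edges}\}.$$

Put $\Lambda=\sum_t\Lambda_t$. The **total cost** and the **welfare loss** are

$$E=\theta\sum_{t\ge0}M_t,\qquad W=\sum_{t\ge0}(4Z-SW_t)=\Lambda+(1-a)E. \tag{1}$$

Over any horizon of $H\ge\tau$ generations, total welfare equals $4ZH-W$.

For a given scheme and initial state, an effective reward is **cost-optimal** if it minimises $E$ among effective rewards. It is **welfare-optimal** if it minimises $W$ among them.

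### 3.2 Analytical preliminaries

Throughout, $a$ and $b$ are fixed. "With high probability" (whp) means with probability tending to one as $L\to\infty$.

Distances are $\ell^1$ distances. Let $B_n$ and $S_n$ be the ball and sphere of radius $n$ about the origin, so $|B_n|=2n^2+2n+1$. Write $S_n(x)=x+S_n$. We use four terms:

- A cooperator is *strong* if its score is at least $4b$.
- A cooperator is *full* if all its neighbours cooperate.
- An agent is *isolated* if none of its neighbours shares its strategy.
- A *block* is a $2\times2$ square of cooperators.

**Lemma 1.** *Under either scheme:*

1. *If $x$ is strong at time $t$, then $N[x]\subseteq C_{t+1}$.*
2. *$C_{t+1}\subseteq N[C_t]$, with equality when $r\ge4b$.*
3. *For $r\ge4b-1$, POP and NEB produce the same sets $C_t$.*

*Proof.* No defector scores more than $4b$, which gives part 1. The inclusion in part 2 holds because strategies spread only by imitation. If $r\ge4b$, every cooperator with a defecting neighbour is strong, which gives equality.

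For part 3, scores under the two schemes differ only at full cooperators. An agent $x$ with a full cooperator in $N[x]$ is a non-isolated cooperator. It is thus strong or full, and keeps its strategy under both schemes. ∎

One update depends only on strategies within distance two. Hence, for $t\le L/5$,

$$\mathbb P(\tau>t)\le L^2\,\mathbb P_{\mathbb Z^2}(0\notin C_t). \tag{2}$$

For lower bounds we use the following *occurrence principle*. Suppose an event depends only on $C_0$ in a square of side $O(\log L)$ and has probability at least $L^{-2+\varepsilon}$, for a fixed $\varepsilon>0$. Then whp some translate of it occurs, since disjoint squares are independent.

## 4 Results

Sections 4.1–4.3 answer RQ1. Sections 4.4 and 4.5 use those results to compare the two objectives.

### 4.1 Effective rewards

Set $r_0=4b-3$ for POP and $r_0=4b-2$ for NEB.

**Theorem 1.** *A reward is effective if and only if $r\ge r_0$. In that case there are $K,c>0$ such that, from the random start,*

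$$\mathbb P_{\mathbb Z^2}(0\notin C_t)\le Ke^{-ct}\qquad(t\ge0). \tag{3}$$

*Proof.* **Necessity.** Let $r<4b-3$, and start from a single defector at the origin. By symmetry, its four neighbours always share a strategy. If they defect, the origin remains a defector. If they cooperate, it scores $4b>3+r$ and again remains a defector.

Now take NEB with $4b-3\le r<4b-2$, and start from the defectors $(0,0)$ and $(1,1)$. Each has a strong neighbour and converts. The cooperators $(1,0)$ and $(0,1)$ score $2+r<4b$, and their cooperating neighbours are full and score $4$. So both defect, and no other agent changes. The new state is a rotated copy of the old one, and defection persists.

**A monotone set.** Let $r\ge r_0$. We define sets $A_t\subseteq C_t$ and a set $U$ of steps such that

$$A_t\subseteq A_{t+1},\qquad x+U\subseteq A_t\ \Longrightarrow\ x\in A_{t+1}. \tag{4}$$

For POP, let $A_t$ be the set of full cooperators and $U=\{(1,-1),(1,0),(1,1)\}$. A cooperator with at least three cooperating neighbours is strong, so it is full in the next generation. This gives both statements in (4).

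For NEB, let $A_t$ be the set of lower-left corners of blocks and $U=\{(1,0),(0,1)\}$. A cooperator with at least two cooperating neighbours is strong or full, so it keeps cooperating. In particular, blocks persist. Moreover, *an agent with two neighbours in blocks cooperates in the next generation*. If it is a cooperator, we have just shown this. If it is a defector, those neighbours are rewarded and strong. This gives (4).

In each case, a linear form $\ell$ equals $1$ on $U$, namely $x_1$ or $x_1+x_2$. If the complement of $A_t$ is finite and non-empty, a site maximising $\ell$ on it joins $A_{t+1}$. Thus $r$ is effective.

**Growth of a droplet.** Let $n\ge1$.

For POP, say that stage $n$ is reached when all sites of $B_n$ are full. Let $H_n$ be the event that each of the four sides of $S_{n+1}$ contains an initially full site other than a tip. At stage $n$, every non-tip site of $S_{n+1}$ cooperates and has two cooperating neighbours in $B_n$. Once the next site along its side is full, it has a third, and becomes full in turn. On $H_n$, the sides therefore fill. The tips follow by (4) and its rotations.

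For NEB, say that stage $n$ is reached when all of $[-n,n]^2$ cooperates. Let $H_n$ be the event that each of the four $2\times(2n+1)$ strips adjoining this square contains an initial block. By the italicised rule, each adjoining row or column fills outwards from that block. The corners follow.

In both cases, on $H_n$, stage $n+1$ follows stage $n$ within $2n$ generations. Considering disjoint neighbourhoods or disjoint $2\times2$ squares along each side gives

$$\mathbb P(H_n^c)\le4(31/32)^{n/2}.$$

Let $G_s$ be the event that stage 1 holds initially and that $H_1,\dots,H_s$ occur. It depends only on $[-s-2,s+2]^2$. By Harris's inequality [15], increasing events under a product measure are positively correlated. Each $H_n$ has positive probability and $\sum_n\mathbb P(H_n^c)<\infty$, so $\mathbb P(G_s)\ge\varepsilon$ for some $\varepsilon>0$ independent of $s$.

Consider droplets centred at the $s$ sites $(j(2s+5),0)$, $1\le j\le s$. Their copies of $G_s$ are independent. Except with probability at most

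$$(1-\varepsilon)^s+s\sum_{n>s}\mathbb P(H_n^c),$$

one of these droplets starts at stage 1 and satisfies every $H_n$. It puts the origin in $A_t$ within $O(s^4)$ generations. Therefore $t\,\mathbb P(0\notin A_t)\to0$.

**Exponential decay.** Choose $t_0$ so that, with $d=4t_0+5$,

$$(2d+1)\,\mathbb P(0\notin A_{t_0})\le\tfrac12.$$

Suppose $0\notin A_{t_0+nd}$. By (4), there is a path $0=x_0,x_1,\dots,x_{nd}$ with steps in $U$ that avoids $A_{t_0}$. There are at most $(2d+1)^n$ choices for $(x_d,x_{2d},\dots,x_{nd})$.

Since $\ell$ increases by one at each step, these $n$ sites are at mutual distance at least $d$. The event $x\notin A_{t_0}$ depends only on $x+B_{2t_0+2}$, so the $n$ events are independent. Hence $\mathbb P(0\notin A_{t_0+nd})\le2^{-n}$, which proves (3). ∎

### 4.2 Time to full cooperation

**Theorem 2.** *Under either scheme, whp*

$$\tau=\Theta(\log L)\ \text{ if } r_0\le r<r_0+1,\qquad \tau=\Theta(\sqrt{\log L})\ \text{ if } r\ge r_0+1.$$

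*If $r\ge4b$, then $\tau/\sqrt{\log_2L}\to1$ in probability.*

*Proof.* **Case 1: $r_0\le r<r_0+1$.** The upper bound follows from (2) and (3). For the lower bound, we prescribe $O(n)$ initial strategies that force $\tau>n$. The occurrence principle then applies with $n$ a small multiple of $\log L$.

For POP, let $(i,i)$ defect and let $(i+1,i-1)$ and $(i-1,i+1)$ be full, for $|i|\le n$. Full sites persist, so the neighbours of each $(i,i)$ always cooperate. If three consecutive diagonal sites defect, the middle one scores $4b$, while its neighbours score at most $2+r<4b$. The line of defectors thus loses at most one site from each end per generation.

For NEB, use the columns $-n,\dots,n$. Fill rows $-2,-1,2,3$ with cooperators, which lie in blocks and persist. Put a checkerboard on rows $0$ and $1$.

Suppose three consecutive columns carry a checkerboard, and consider the middle column. Its defector has a strong neighbour and converts. Its cooperator scores $1+r<4b$, has only one cooperating neighbour, which scores $4$, and is adjacent to an isolated defector. It therefore defects. So the checkerboard flips, and loses at most one column from each end per generation.

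**Case 2: $r\ge r_0+1$.** By Lemma 1(3), it suffices to treat POP with $r\ge4b-2$. All sites of a block are then strong. In the next generation, the block and its four unit translates are blocks. Consequently,

$$\text{if a block at time } s\le t \text{ meets } B_{t-s},\text{ then } 0\in C_t. \tag{5}$$

The ball $B_t$ contains order $t^2$ disjoint $2\times2$ squares, each initially a block with probability $1/16$. So (2) gives $\tau=O(\sqrt{\log L})$ whp.

If $C_0\cap B_n=\varnothing$, then $\tau>n$. This event has probability $2^{-|B_n|}$, so the occurrence principle gives $\tau\ge(1-\varepsilon)\sqrt{\log_2L}$ whp for each $\varepsilon>0$. For $r\ge4b$, Lemma 1(2) gives $\mathbb P_{\mathbb Z^2}(0\notin C_t)=2^{-|B_t|}$, and (2) supplies the matching upper bound. ∎

### 4.3 The leading constant for $3b\le r<4b$

Under POP, cost is essentially reward multiplied by time. To compare rewards we therefore need the constant in Theorem 2.

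Throughout this subsection the scheme is POP and $3b\le r<4b$. Only isolated defectors can outscore a cooperator, so the update rule becomes:

> **(R)** $x\in C_{t+1}$ if and only if $N[x]$ contains a strong cooperator, or contains a cooperator and no isolated defector.

In particular, a non-isolated defector with a cooperating neighbour always converts.

A set is *independent* if no two of its sites are adjacent. The two *parity classes* of $\mathbb Z^2$ are given by the parity of $x_1+x_2$. Let $\Phi(A)$ be the set of sites with one, two or three neighbours in $A$.

Call a subset $A$ of one parity class **fleeting** if, for every $t\ge0$, each site of $\Phi^t(A)$ has a neighbour whose four neighbours all lie in $\Phi^t(A)$. By (R), a fleeting initial state evolves as $C_t=\Phi^t(A)$. No cooperator ever survives an update, although new ones may keep appearing.

For a finite set $F$, let $Y(F)$ be the number of distinct *traces* $A\cap F$ of fleeting sets $A$. Define

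$$\eta=\lim_{n\to\infty}\frac{\log_2Y([0,n)^2)}{n^2},\qquad \kappa=(1-\eta)^{-1/2}.$$

The limit exists by submultiplicativity. Neither constant depends on $b$ or $r$.

**Theorem 3.** *Under POP with $3b\le r<4b$, we have $\tau/\sqrt{\log_2L}\to\kappa$ in probability. Moreover, $\sqrt{9/8}\le\kappa<1.3$.*

We first classify the states that never produce a block. Call a subset $P$ of one parity class **perfect** if every site of the other class has exactly one neighbour in $P$. The state $N[P]$ then contains the whole of the other class, so it has no adjacent defectors.

**Lemma 2.** *Suppose an evolution on $\mathbb Z^2$ never contains a block. Then $C_0$ is fleeting, or equals $P$ or $N[P]$ for a perfect set $P$.*

*Proof.* Two adjacent strong cooperators would create a block in the next generation, so they never occur. We first show that

$$\text{each } C_t \text{ is independent or equals } N[P] \text{ for a perfect } P. \tag{6}$$

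If $r\ge4b-1$, adjacent cooperators are both strong, so each $C_t$ is independent. In Steps 1 and 2 we assume $r<4b-1$. A cooperator is then strong exactly when it has at least two cooperating neighbours.

**Step 1: a state with a strong cooperator has the form $N[P]$.** Let $x$ be strong at time $t$. At time $t+1$ it is full and none of its neighbours is strong. Hence all of $S_2(x)$ defects at time $t+1$.

Let $u$ be a cooperating neighbour of $x$ at time $t$. It is not strong, so its other three neighbours defect. They do not convert, so they are isolated. In particular, the two neighbours of $x$ diagonal to $u$ cooperate. Repeating this argument around $x$ shows that, at time $t$,

$$S_1(x)\cup S_3(x)\subseteq C_t,\quad\text{and } S_2(x) \text{ consists of isolated defectors}. \tag{7}$$

The same statement holds at time $t+1$, since $x$ is still strong.

Each $w\in S_3(x)$ therefore survives next to an isolated defector. By (R), $N[w]$ contains a strong cooperator at time $t$. This is not $w$ itself, because the defector does not convert. So $w$ has a strong neighbour, which has the parity of $x$.

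Let $P$ be the set of strong cooperators of this parity at time $t$. We have shown that if $u$ has a neighbour in $P$, then so does every site at distance two from $u$. Hence every site of the other class has a neighbour in $P$. By (7), each such site cooperates and has exactly one cooperating neighbour. Thus $P$ is perfect and $C_t=N[P]$.

**Step 2: a state with no strong cooperator is independent.** Suppose instead, without loss of generality, that $(0,0),(1,0)\in C_t$. Their other neighbours all defect. The four defectors $(0,\pm1),(1,\pm1)$ are not isolated, so they convert.

If $(0,0)$ survived, then $(0,0)$ and $(0,1)$ would be adjacent strong cooperators. So $(0,0)$ defects at time $t+1$, and likewise $(1,0)$. By (R), $(0,0)$ has an isolated defecting neighbour at time $t$, which can only be $(-1,0)$. As there is no strong cooperator, $(-1,0)$ still defects at time $t+1$.

The state $C_{t+1}$ has adjacent defectors, so by Step 1 it has no strong cooperator. Apply the preceding argument to the pair $(0,1),(1,1)$ at time $t+1$. It shows that $(-1,1)$ is then an isolated defector. But its neighbour $(-1,0)$ defects, a contradiction. This proves (6).

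**Step 3: the evolution of independent states.** Suppose $C_t$ is independent and not perfect. It has no strong cooperator, since $r<4b$.

Assume that $C_{t+1}=N[P]$ with $P$ perfect. There is then no isolated defector at time $t$, since it and its neighbours would all defect at time $t+1$. So $C_{t+1}=N[C_t]$. Every site of $C_t$ is full in $N[P]$ and hence lies in $P$. Now $N[C_t]=N[P]$ forces $C_t=P$, which we excluded.

By (6), $C_{t+1}$ is therefore independent. No cooperator survives, because by (R) the neighbours of a survivor would all convert. Hence every cooperator has an isolated defecting neighbour, and $C_{t+1}=\Phi(C_t)$.

The set $C_{t+1}$ is not perfect. This is clear if it is empty. Otherwise, any $y\in\Phi(C_t)$ has neighbours $u\in C_t$ and $v\notin C_t$ in perpendicular directions. The site $u+v-y$ also lies in $\Phi(C_t)$, so $u$ has two neighbours in that set.

**Step 4: parity.** Suppose $C_0$ is not of the form $P$ or $N[P]$. By (6) and Step 3, every $C_t$ is independent and equals $\Phi^t(C_0)$.

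If $C_t$ meets both parity classes, take a shortest path joining two cooperators of opposite parity. Its length is at least three, and its interior sites all defect. The first and last interior sites are not isolated, so they convert. The least distance between cooperators of opposite parity thus falls by at least two in each generation. Eventually it equals one, contradicting independence.

So $C_0$ lies in one class, and by Step 3 it is fleeting. ∎

**Lemma 3.** $1/9\le\eta<0.408$.

*Proof.* **Upper bound.** Let $A$ be fleeting and $x\in A$. Some neighbour of $x$ has all its neighbours in $A$, so $x+(1,1)$ or $x-(1,1)$ lies in $A$. Along each diagonal in this direction, the indicator of $A$ therefore avoids the word $010$.

The numbers $w_k$ of binary words of length $k$ avoiding $010$ satisfy $w_k=2w_{k-1}-w_{k-2}+w_{k-3}$, so $w_k=O(1.76^k)$. One parity class of an $n\times n$ square consists of $O(n)$ diagonals with $n^2/2+O(1)$ sites in total. Hence $\eta\le\frac12\log_21.76<0.408$.

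**Lower bound.** Use the coordinates $((x_1+x_2)/2,(x_1-x_2)/2)$. The parity classes become $\mathbb Z^2$ and $(\mathbb Z+\frac12)^2$, and neighbours differ by $(\pm\frac12,\pm\frac12)$.

Build a maze on the grid $3\mathbb Z^2$. Its walls consist of all grid vertices and an arbitrary set $\omega$ of grid edges. Let $A$ be the set of integer points off the walls. The dual maze lies on the grid $(\frac32,\frac32)+3\mathbb Z^2$. Its walls consist of all dual vertices and the dual edges that cross no edge of $\omega$.

Modulo 3, the half-integer points are of three kinds:

- A point $(\frac32,\frac32)$ has four neighbours in $A$.
- A point $(\frac32,\pm\frac12)$ or $(\pm\frac12,\frac32)$ has two if the nearest grid edge is in $\omega$, and four otherwise.
- A point $(\pm\frac12,\pm\frac12)$ has at least one and at most three.

So the points with four neighbours in $A$ are exactly those on the dual walls, and $\Phi(A)$ is the set of half-integer points off the dual walls. Every point of $A$ is adjacent to a point on the dual walls.

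Since $\Phi(A)$ is a maze of the same kind, $A$ is fleeting. There are two freely chosen edges per 18 lattice sites, so $\eta\ge1/9$. ∎

*Proof of Theorem 3.* The bounds on $\kappa$ follow from Lemma 3.

**Upper bound on $\tau$.** Let $X$ be the set of initial states on $\mathbb Z^2$ that never produce a block. Let $X_n$ be the number of their traces on $Q=[0,n)^2$.

If $P$ is perfect and $x$ is in its class, exactly one of $x$, $x-(2,0)$, $x-(1,1)$, $x-(1,-1)$ lies in $P$. So $P\cap Q$ is determined by the class, the two left columns, and the top and bottom rows. Lemma 2 now gives $X_n\le Y(Q)+2^{O(n)}$.

Fix $n$. There is a $k$ with the following property: if no block meets $B_k$ up to time $k$, then $C_0\cap Q$ is the trace of a state in $X$. Otherwise, a pointwise limit of counterexamples with $k\to\infty$ would lie in $X$ and have a trace that no state of $X$ has.

If $0\notin C_t$, then by (5) no block meets $B_{t-k}$ up to time $k$. Each of the disjoint squares $z+Q$, for $z\in n\mathbb Z^2\cap B_{t-2k}$, must then carry one of $X_n$ patterns. Thus

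$$\mathbb P_{\mathbb Z^2}(0\notin C_t)\le\left(X_n2^{-n^2}\right)^{(2+o(1))t^2/n^2}\qquad(t\to\infty).$$

As $n$ is arbitrary, this probability is at most $2^{-(2(1-\eta)-o(1))t^2}$. By (2), $\tau\le(1+\varepsilon)\kappa\sqrt{\log_2L}$ whp for each $\varepsilon>0$.

**Lower bound on $\tau$.** Translates of $B_n$ tile $\mathbb Z^2$ [16]. Covering a large square with them gives $Y(B_n)\ge2^{\eta|B_n|}$.

At least half of these traces come from fleeting sets in one fixed parity class. Choose $\rho\in\{n+1,n+2\}$ so that $S_\rho$ lies in that class. With probability at least

$$2^{\eta|B_n|-1-|B_{n+3}|}=2^{-2(1-\eta)n^2-O(n)},$$

there is a fleeting $A$ in that class for which the following holds at $t=0$:

$$C_t\cap B_{j+1}=(\Phi^t(A)\cap B_{j-1})\cup S_j\cup S_{j+1},\qquad j=\rho-t. \tag{8}$$

We check that (8) passes from $t$ to $t+1$ whenever $j\ge3$. Note that $\Phi^t(A)$ has the parity of $j$.

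- Each site of $S_j$ has at least two neighbours in $S_{j+1}$, so it is strong. Hence $S_{j-1}\cup S_j\subseteq C_{t+1}$.
- Updates in $B_{j-3}$ depend only on $B_{j-1}$, so they agree with $\Phi^{t+1}(A)$.
- A site of $S_{j-2}$ has only defecting neighbours. If it cooperates, one of these neighbours is surrounded by sites of $\Phi^t(A)\cap B_j\subseteq C_t$ and is thus isolated. In either case the site defects at time $t+1$, in agreement with $\Phi^{t+1}(A)$.

At $j=2$ the sites of $S_1$ still defect, so $\tau\ge n$. Apply the occurrence principle with $n=\lfloor(1-\varepsilon)\kappa\sqrt{\log_2L}\rfloor$. ∎

### 4.4 Cost-optimal rewards

For NEB on $\mathbb Z^2$, define

$$\mu_t(r)=\mathbb P(0\in C_t,\ N[0]\not\subseteq C_t),\qquad m(r)=\sum_{t\ge0}\mu_t(r).$$

Thus $m(r)$ is the expected number of payments to one agent. By (3), it is finite for effective $r$.

**Lemma 4.** *For each effective reward, $\Lambda=\Theta(Z)$ whp. In probability, $E/(\theta Z\tau)\to1$ under POP, and $E/(\theta Z)\to m(r)$ under NEB.*

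*Proof.* Put $D_t=Z-|C_t|$. For fixed $t$, the ratio $D_t/Z$ is an average of bounded variables with finite dependence range. It therefore converges in probability to its expectation on $\mathbb Z^2$. The same holds for $M_t/Z$ under NEB.

By (2) and (3), whp $\tau\le L/5$. Also, uniformly in $L$,

$$\mathbb E\sum_{s\le t\le L/5}D_t/Z=O(e^{-cs}).$$

So $\sum_tD_t/Z$ converges in probability to a finite constant.

The claim for NEB follows because $M_t\le4D_t$. Under POP, $\sum_tM_t=Z\tau-\sum_tD_t$, and $\tau\to\infty$ in probability. Finally, $\Lambda_t\le8D_t$ and $\Lambda_0/Z\to3-b>0$. ∎

**Theorem 4.** *Whp, every cost-optimal reward lies in $\{4b-2,\,3b\}$ under POP, and in $\{4b-2,\,3b,\,4b-1\}$ under NEB. Under POP, whp the least cost over effective rewards is $\Theta(Z\sqrt{\log L})$, while the least effective reward costs $\Theta(Z\log L)$.*

*Proof.* The dynamics depends on $r$ only through the inequalities $k+r\ge jb$, for $0\le j,k\le4$. It is therefore constant on each left-closed interval between consecutive breakpoints $jb-k$, and on $[4b,\infty)$.

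There are finitely many such intervals, so our estimates hold whp on all of them at once. On each interval of effective rewards, $E$ is whp a finite positive multiple of $r$. Hence only breakpoints can be cost-optimal. The breakpoints that are at least $4b-2$ are

$$4b-2\le3b<4b-1<4b.$$

**Global interference (POP).** By Lemma 4 and Theorems 2 and 3, the normalised cost behaves as follows.

| Reward $r$ | $aE/(Z\sqrt{\log_2L})$ |
|---|---|
| $4b-3\le r<4b-2$ | $\Theta(\sqrt{\log L})$ |
| $4b-2$ | $\Theta(1)$ |
| $3b$ | $3b\kappa+o(1)$ |
| $4b-1$ | $(4b-1)\kappa+o(1)$ |
| $4b$ | $4b+o(1)$ |

Since $b>1$ and $\kappa<4/3$, the reward $3b$ beats the first, fourth and fifth rows by a factor bounded away from one. This proves the claims for POP.

**Local interference (NEB).** It suffices to show that $4b-1$ is cheaper than $4b$. As $4b/(4b-1)\ge8/7$, this follows from Lemma 4 once we prove

$$m(4b-1)<\tfrac87\,m(4b). \tag{9}$$

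For both rewards, $\mu_0=15/32$.

Consider the four triples $N[v]\cap S_2$, for $v\in S_1$. By inclusion–exclusion, the probability that at least one of them consists entirely of a specified strategy is

$$\gamma=\tfrac48-\tfrac4{32}-\tfrac2{64}+\tfrac4{128}-\tfrac1{256}=\tfrac{95}{256}.$$

*The reward $4b$.* Here $C_1=N[C_0]$. The probability that some $v\in S_1$ lies outside $C_1$ is

$$\frac4{2^5}-\frac4{2^8}-\frac2{2^9}+\frac4{2^{11}}-\frac1{2^{13}}=\frac{879}{8192}.$$

The probability that this happens and also $0\notin C_1$ is $\gamma/32=95/8192$. So $\mu_1(4b)=49/512$, and $m(4b)\ge289/512$.

*The reward $4b-1$, generation 1.* Rule (R) applies by Lemma 1(3), and the strong cooperators are exactly the non-isolated ones. Suppose the origin is paid in generation 1, but would not be paid with reward $4b$. Then it has a neighbour $v\in N[C_0]\setminus C_1$. Initially, $N[v]$ contains an isolated defector and no strong cooperator.

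If $v$ were initially a defector, it would be isolated. The origin would then be an isolated cooperator and would defect in generation 1, a contradiction. So $v$ is an isolated cooperator with an isolated defecting neighbour. For each $v$ this has probability $\gamma/32$. Therefore

$$\mu_1(4b-1)\le\frac{49}{512}+\frac{95}{2048}.$$

*The reward $4b-1$, later generations.* Let $q_t$ be the probability that every initial cooperator in $B_t$ is isolated. A non-isolated cooperator makes its whole neighbourhood non-isolated cooperators in the next generation. Hence $\mathbb P(0\notin C_t)\le q_t$, and $\mu_t(4b-1)\le4q_t$.

The sequence $q_t$ is non-increasing, and its defining event depends only on $B_{t+1}$. For $t\ge2$ there are at least 16 disjoint edges between $S_{t+2}$ and $S_{t+3}$. Thus $q_{t+2}\le(3/4)^{16}q_t$.

The number $2^{25}q_2$ counts the independent subsets of $B_3$. Split $B_3$ into the origin, the four sites $(\pm1,\pm1)$, and the four rotations of

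$$\{(1,0),(2,0),(3,0),(2,1),(2,-1)\}.$$

If the origin is chosen, this five-site set has $9$, $5$ or $3$ admissible fillings, according to whether none, one or both of $(1,\pm1)$ are chosen. If the origin is not chosen, the counts are $17$, $5$ and $3$. Therefore

$$2^{25}q_2=\operatorname{tr}\begin{pmatrix}9&5\\5&3\end{pmatrix}^{4}+\operatorname{tr}\begin{pmatrix}17&5\\5&3\end{pmatrix}^{4}=19592+119752=139344.$$

Combining these estimates,

$$m(4b-1)-\frac{289}{512}\le\frac{95}{2048}+\frac{8q_2}{1-(3/4)^{16}}<0.0464+0.0336=0.08<\frac17\cdot\frac{289}{512}.$$

This proves (9). ∎

### 4.5 Welfare-optimal rewards

**Theorem 5.** *The following statements hold whp.*

1. *Let $a=1$. Under either scheme, the welfare-optimal rewards are exactly those with $r\ge4b$. No reward policy of any kind gives higher welfare in any generation. The least welfare-optimal reward exceeds each cost-optimal reward by $b$ or $2$ under POP, and by $1$, $b$ or $2$ under NEB.*
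2. *Let $a<1$. Under POP, every welfare-optimal reward lies in $\{4b-2,3b\}$, and every cost-optimal reward minimises $W$ among effective rewards up to a factor $1+o(1)$. The least welfare loss over effective rewards is $\Theta(Z\sqrt{\log L})$ under POP and $\Theta(Z)$ under NEB.*
3. *There is a constant $a_0<1$ such that, for $a_0<a<1$, the unique welfare-optimal reward under NEB is $4b$.*

*Proof.* **Case 1: zero-sum transfer ($a=1$).** Here $SW_t=4Z-\Lambda_t$ for every reward policy. Since $0\le b\le2$, the contribution of an edge to $\Lambda_t$ cannot increase when a defector is replaced by a cooperator.

Under any policy, $C_t$ is contained in the set of sites within distance $t$ of $C_0$. By Lemma 1(2), rewards $r\ge4b$ attain that set. They therefore minimise the contribution of every edge in every generation.

Now let $r<4b$. Consider an initial defector $x$ such that $S_1(x)$ cooperates and $S_2(x)$ defects. In generation 1, all of $N[x]$ defects, whereas with reward $4b$ all of it cooperates. The four edges at $x$ thus lose an additional $8$ in total.

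Distinct such sites $x$ use distinct edges, and whp there are $(2^{-13}+o(1))Z$ of them. Hence, simultaneously for all $r<4b$,

$$\Lambda(r)-\Lambda(4b)\ge(2^{-10}-o(1))Z. \tag{10}$$

Together with Theorem 4, this proves part 1.

**Case 2: inefficient transfer ($a<1$).** By (1), $W$ increases strictly on each interval of constant dynamics. So only breakpoints can be welfare-optimal.

Under POP, Lemma 4 and Theorem 2 give $\Lambda=o(E)$. Thus $W=(1+o(1))(1-a)E$, uniformly over effective rewards. The claims for POP follow from the table in the proof of Theorem 4. Under NEB, Lemma 4 gives $W=\Theta(Z)$ at each effective breakpoint. This proves part 2.

Finally, under NEB, (10) gives for every effective $r<4b$

$$\frac{W(r)-W(4b)}{Z}\ge2^{-10}-\frac{1-a}{a}\,4b\,m(4b)-o(1).$$

The right-hand side is positive when $a$ is sufficiently close to $1$ and $L$ is large. This proves part 3. ∎

## 5 Conclusions and Future Work

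For effective rewards and zero-sum transfers, the gap between cost-optimal and welfare-optimal rewards persists on large lattices, for every $1<b\le2$. Welfare is highest when even an isolated cooperator can resist the best-placed defector, which requires a reward of $4b$. A cost-minimising institution lets some of these cooperators fail. Under POP, lowering the reward from $4b$ to $3b$ saves a quarter of each payment and asymptotically lengthens the intervention by less than 30%.

The two schemes respond differently to transfer losses. Under POP, any fixed loss makes expenditure the leading term of the welfare loss, so the two objectives agree asymptotically. Under NEB, the gap survives sufficiently small losses.

Several questions remain. We have not decided between the two candidate cost optima for POP, which differ by $2-b$, or among the three for NEB. Our results are asymptotic and give no numerical guarantee at $L=100$. The simulations in [1] also admit smaller rewards that reach only 90% cooperation, so the optima reported there solve a different constrained problem. Partial-cooperation targets and the stochastic Fermi rule are natural next cases.
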